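\documentclass[a4paper]{article}

\usepackage[USenglish]{babel}
\usepackage{lmodern,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\dsbp}{$\mathsf{DSBP}$}
\newcommand{\sdsbp}{$\mathsf{SDSBP}$}
\newcommand{\bns}{\mathcal{B}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\operatorname{def}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Threshold at Two Ports per Item for the Dual of Splittable Bin Packing with Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dual of splittable bin packing with cardinality constraint when the item sizes vary. There are $n$ items, $m$ bins with $k$ ports each, and $d$ scenarios, each giving a size to every item. The items are wired to bins once, and in every scenario each item is split among its bins. The objective is to minimize the bin size. For $d=1$, Jaykrishnan and Levin \cite{JL} gave an EPTAS. We show that for $d\le m^\gamma$, where $\gamma>0$ is any constant, approximability is governed by the number $\rho=km/n$ of ports per item. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a constant ratio is achievable in randomized polynomial time for a fixed $\rho$ if and only if $\rho>2$. Under the same assumption, for $\gamma<1$ and every $2<\rho\le3$ the infimum of the achievable ratios is exactly
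\[
\max\left\{\left\lceil\frac{\rho-1}{\rho-2}\right\rceil,\ \frac{1}{1-e^{-(\rho-2)/(\rho-1)}}\right\},
\]
and for $\gamma<1$ this infimum tends to $e/(e-1)$ as $\rho\to\infty$.
\end{abstract}

\section{Introduction}

Splittable bin packing with cardinality constraint models processors that share memory banks \cite{CGMV}. A processor (an item) may spread its data over several banks (bins), but a bank has only $k$ ports and so serves at most $k$ processors. In the dual problem, \dsbp{}, the bins are given and their size is to be minimized. One reason for sharing memory is that the requirements of the processors change over time \cite{EvS}. An instance of \dsbp{}, however, has a single size for each item. We ask how well the ports can be assigned when one assignment has to serve many size vectors.

The {\sc Dual Splittable Bin Packing with Scenarios} problem, denoted \sdsbp{}, has the following input: a set $T$ of $n$ items, a set $\bns$ of $m$ bins, an integer $k\ge n/m$, and a size $S_{i\sigma}\ge0$ for each item $i$ and each of $d$ scenarios $\sigma$. A feasible solution is a \emph{wiring}, which gives every item $i$ a nonempty set $N(i)\subseteq\bns$ so that no bin belongs to more than $k$ of these sets. We call $|N(i)|$ the \emph{degree} of $i$. The \emph{cost} of a wiring is the least $Z$ such that, in every scenario, the items can be packed fractionally into bins of size $Z$ with item $i$ using only $N(i)$. The wiring is common to all scenarios, while the splitting may depend on the scenario. The case $d=1$ is \dsbp{}.

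A randomized algorithm has \emph{approximation ratio} $\alpha$ if it runs in expected polynomial time and, with probability at least $2/3$, returns a wiring of cost at most $\alpha\cdot\opt$, where $\opt$ is the minimum cost. For constants $\rho\ge1$ and $\gamma>0$, the \emph{approximation threshold} $\alpha^*(\rho,\gamma)$ is the infimum of the ratios achievable on the instances with $km\ge\rho n$ and $d\le m^\gamma$. It is $\infty$ if no constant ratio is achievable.

\paragraph{Literature review.}
Chung, Graham, Mao, and Varghese \cite{CGMV} introduced the problem of minimizing the number of bins for $k=2$, and Epstein and van Stee \cite{EvS} treated larger $k$. Epstein, Levin, and van Stee \cite{ELvS} gave a PTAS for \dsbp{} with constant $k$. The same problem appears as splittable class constrained scheduling in \cite{JLM}. Our starting point is the EPTAS of Jaykrishnan and Levin \cite{JL} for \dsbp{} with $k$ part of the input. All of these works concern one scenario, and we know of no earlier work on the approximability of \sdsbp{} as a function of $\rho$. Our result is the following, where $\theta_\rho=(\rho-2)/(\rho-1)$ for $\rho>2$.

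\begin{theorem}\label{main}
Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\begin{enumerate}
\item For every $\gamma>0$, the threshold $\alpha^*(\rho,\gamma)$ is finite if and only if $\rho>2$.
\item For $0<\gamma<1$ and $2<\rho\le3$, we have $\alpha^*(\rho,\gamma)=\max\{\lceil1/\theta_\rho\rceil,\ 1/(1-e^{-\theta_\rho})\}$.
\item For $0<\gamma<1$ and $\rho>3$, we have
\[
\frac1{1-e^{-\theta_\rho}}\le\alpha^*(\rho,\gamma)\le\frac1{1-e^{-\max\{1/2,\,1-3/\rho\}}}.
\]
In particular, $\alpha^*(\rho,\gamma)=e/(e-1)+\Theta(1/\rho)$ as $\rho\to\infty$.
\end{enumerate}
\end{theorem}

For example, when $\gamma<1$ the threshold is about $3.528$ at $\rho=2.5$, it is exactly $3$ for $2.69\le\rho<3$, and it drops to about $2.541$ at $\rho=3$. We do not determine its exact value for $\rho>3$ or for $\gamma\ge1$. Some bound on $d$ is necessary: without one, no fixed $\rho$ permits a constant ratio (Theorem \ref{many}).

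The upper bounds are unconditional. For large $m$ they are attained by a random wiring whose distribution depends on the sizes only through the largest size of each item and the largest total size of a scenario. So in the range of part 2, an efficient algorithm gains nothing in the worst case from knowing which items are large together.

\paragraph{Related problems.}
If $km=n$, no item can be split, and \sdsbp{} is vector scheduling with a cardinality constraint. Chekuri and Khanna \cite{CK} showed that vector scheduling is hard to approximate within any constant; see also \cite{San}. Sparse wirings for uncertain demand are studied under the name of process flexibility \cite{JG,CTZ,CMZZ}, where they are usually compared with the complete wiring under assumptions on the demand.

For items of equal size, the benefit of two random bins per item is well known from duplicate disk allocation \cite{SEK} and cuckoo hashing \cite{PR}. Limit formulas for assignments in random hypergraphs were proved in \cite{Lel,LLM}. Our Lemma \ref{poisson} is a bound of this known kind. We prove it in the form we need with the scheme of Aizenman, Sims, and Starr \cite{ASS} and the pinning method, following their use for matrix rank in \cite{CEGHR}. The function $\Psi$ below corresponds to Luby's ideal soliton distribution \cite{Luby}. Our hard hypergraphs combine Feige's construction for maximum coverage \cite{Fei} with the randomly permuted $3$-colorings used in \cite{FHKS}. The new ingredients are the rule for the degrees, the inequality that certifies it for all mixtures of sizes at once (Lemma \ref{degree}), and the matching count of the ports that every efficient algorithm must spend (Lemma \ref{block}).

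\paragraph{Notation.}
We write $[N]=\{1,\ldots,N\}$ and $x^+=\max\{x,0\}$. Let $W=\max_\sigma\sum_iS_{i\sigma}$, which we assume to be positive. By the max-flow min-cut theorem, the cost of a wiring is
\begin{equation}\label{hall}
\max_\sigma\ \max_{\emptyset\ne B\subseteq\bns}\ \frac1{|B|}\sum_{i:N(i)\subseteq B}S_{i\sigma}.
\end{equation}
It can be computed in polynomial time by linear programming. Note that $W/m\le\opt\le W$.

\paragraph{Paper outline.}
Section \ref{pre} guesses the bin size and cuts the items into pieces of bounded size. Section \ref{sec:degree} decides how many ports each piece receives. Section \ref{sec:random} analyzes a random assignment of these ports in one scenario, and Section \ref{sec:output} turns this analysis into the algorithm. Section \ref{sec:hard} proves the lower bounds.

\section{Structuring the input}\label{pre}

Until the end of Section \ref{sec:output} we fix $\rho>2$, $\gamma>0$, and a rational $\eps\in(0,1)$, and we let $g=\lfloor\gamma\rfloor+1$. Constants may depend on these values. We assume $k<n$, since otherwise the complete wiring is feasible and optimal.

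\subsection{Guessing the bin size}
For a guess $Z$, the \emph{peak} of item $i$ is $q_i=\max\{1,\lceil\max_\sigma S_{i\sigma}/Z\rceil\}$.

\begin{lemma}\label{guess}
In polynomial time we can find $Z$ with $W/m\le Z\le(1+\eps)\opt$ and $\sum_iq_i\le km$.
\end{lemma}
\begin{proof}
If $Z\ge\opt$, item $i$ has degree at least $q_i$ in an optimal wiring, so $\sum_iq_i\le km$. Take the first value $(1+\eps)^lW/m$, for $l=0,1,\ldots$, that satisfies this inequality.
\end{proof}

\subsection{Choosing the rate}
An item will receive roughly $\theta$ ports per unit of its peak, plus a fixed number $\Delta$ of ports. Let $r=\lceil1/\theta_\rho\rceil\ge2$, and define
\[
\bar\theta=\begin{cases}\min\{\theta_\rho,\ \ln\frac r{r-1}\}&\text{if }\rho\le3,\\ \max\{1/2,\ 1-3/\rho\}&\text{if }\rho>3,\end{cases}
\qquad\qquad\bar\alpha(\rho)=\frac1{1-e^{-\bar\theta}}.
\]
Then $\bar\alpha(\rho)$ is the upper bound claimed in parts 2 and 3 of Theorem \ref{main}. We choose a rational $\theta$ with $1/(1-e^{-\theta})\le(1+\eps)\bar\alpha(\rho)$ according to three cases.
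\begin{enumerate}
\item[(A)] If $\theta_\rho=1/r$ or $3\le\rho\le6$, we take $\theta=\bar\theta=1/r$ and $\Delta=2-\theta$.
\item[(B)] If $\rho<3$ and $\theta_\rho>1/r$, we take $1/r<\theta<\bar\theta$ and $\Delta=2-\theta$. Here $r\ge3$, so $\theta<\ln(3/2)$. Moreover, $1-e^{-\theta}\le1/r$.
\item[(C)] If $\rho>6$, we take $1/2\le\theta\le\bar\theta$ and $\Delta=3$.
\end{enumerate}
The expression $\theta+(2-\theta)/\rho$ increases with $\theta$ and equals $1$ at $\theta_\rho$. Hence in all three cases
\begin{equation}\label{budget}
\theta+\Delta/\rho\le1,\quad\text{and the inequality is strict in case (B).}
\end{equation}

\subsection{Cutting step}
Fix an integer $q_0\ge6/(\eps\theta)$, so that $\theta q_0+\Delta\le(1+\eps/2)\theta q_0$. Then there is a constant integer $q_1\ge q_0$ such that
\begin{equation}\label{cut}
\left\lceil\frac q{(1+\eps)q_0}\right\rceil(\theta q_0+\Delta)\le\theta q\qquad\text{for all }q>q_1.
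\end{equation}
Every item with $q_i>q_1$ is cut into $\lceil q_i/((1+\eps)q_0)\rceil$ \emph{pieces}, which share its size equally in every scenario. Each of them is assigned the peak $q_0$. Every other item is a single piece and keeps its peak. Finally, we divide all sizes by $(1+\eps)Z$.

\begin{lemma}\label{pieces}
In every scenario, the size of a piece is at most its peak, which is at most $q_1$, and the total size is at most $m$. The sum of $\theta q+\Delta$ over the peaks $q$ of all pieces is at most $(\theta+\Delta/\rho)km$. There are at most $km$ pieces.
\end{lemma}
\begin{proof}
The first claim holds by construction. By \eqref{cut}, the pieces of item $i$ contribute at most $\theta q_i+\Delta$ to the sum. Now use $\sum_iq_i\le km$ and $n\le km/\rho$. The last claim follows from \eqref{budget} and $\Delta\ge1$.
\end{proof}

A wiring of the pieces gives a wiring of the items, in which an item gets all bins of its pieces. This increases neither the number of ports used at a bin nor the cost.

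\section{The degree of a piece}\label{sec:degree}

Consider a piece with peak $q$, and write $\theta q=j+f$, where $j$ is an integer and $0\le f<1$. The piece receives $D$ ports, where $D$ is chosen as follows.
\begin{itemize}
\item In case (C), $D=2+\lceil\theta q\rceil$.
\item In cases (A) and (B), if $f=0$ or $f\ge\theta$, then $D=1+\lceil\theta q\rceil$.
\item Otherwise we are in case (B) and $0<f<\theta$. Then $D=j+1$ with probability $\theta-f$, and $D=j+2$ with the remaining probability, independently for different pieces.
\end{itemize}
In all cases $2\le D\le D_0:=q_1+2$ and $\E D\le\theta q+\Delta$.

For $p\in[0,1]$, let $X_D$ be a binomial random variable with $D$ trials and success probability $1-p$. Define
\[
G_{D,u}(p)=\E(u-X_D)^+,\qquad\Psi(p)=p+(1-p)\ln(1-p),
\]
with $\Psi(1)=1$. Thus $G_{D,u}(p)$ is the expected shortage of a piece that needs $u$ bins, if each of its $D$ bins is unavailable with probability $p$. In Section \ref{sec:random} we show that a random wiring works when these functions sum to at most $m\Psi$. Here we prove that each piece stays within its share of that bound. We use the identity
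\begin{equation}\label{deriv}
\frac{d}{dp}\E h(X_D)=D\,\E\big[h(X_{D-1})-h(X_{D-1}+1)\big],
\end{equation}
valid for every function $h$, and the functions
\[
h_D(J)=\frac1D\sum_{l=1}^{D-1}\frac{(l-J)^+}{l}.
\]

\begin{lemma}\label{mean}
For $D\ge2$ we have $\E h_D(X_D)\le\Psi(p)$.
\end{lemma}
\begin{proof}
Both sides and their first derivatives vanish at $p=0$. For $0\le J\le D-2$ we have $h_D(J)-2h_D(J+1)+h_D(J+2)=1/(D(J+1))$. Applying \eqref{deriv} twice, the second derivative of the left side is
\[
(D-1)\,\E\frac1{X_{D-2}+1}=\frac{1-p^{D-1}}{1-p}\le\frac1{1-p}=\Psi''(p).\qedhere
\]
\end{proof}

\begin{lemma}\label{point}
Let $w>0$, $0<\vartheta\le1$, and $u=(1-e^{-\vartheta})w$. Let $D\ge2$ and $0\le J\le D-1$ be integers.
\begin{enumerate}
\item If $\vartheta\le1/2$, then $wh_D(J)-(u-J)\ge J\big(1-\frac{\vartheta w}{D-1}\big)$.
\item If $\vartheta\ge1/2$ and $D\ge\vartheta w+2$, then $wh_D(J)\ge u-J$.
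\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=e^{-\vartheta}$. By the convexity of $1/x$ and the inequality $\ln x\le x-1$,
\[
\sum_{l=J+1}^{D-1}\frac1l\le\ln\frac{2D-1}{2J+1}\le\vartheta-1+a\,\frac{2D-1}{2J+1}.
\]
Substituting this into $Dh_D(J)=D-1-J-J\sum_{l=J+1}^{D-1}1/l$ gives
\begin{equation}\label{rest}
wh_D(J)-(u-J)\ge J\Big(1-\frac{\vartheta w}D\Big)+\frac wD\,\beta,\qquad\text{where }\beta=a-1+a\,\frac{D-1-J}{2J+1}.
\end{equation}
Let $\zeta=J/(D-1)$, and let $\lambda=1$ in part 1 and $\lambda=2$ in part 2. We claim that $\beta\ge-\lambda\vartheta\zeta$.

If $J=0$, then $\beta=aD-1\ge0$, because $2e^{-1/2}>1$, and in part 2 we have $D\ge3>e$. If $J\ge1$, put $c=(1-a)/\vartheta$ and $t=a/(3\vartheta)$. Both decrease with $\vartheta$. Since $2J+1\le3J$, it suffices to show that $\lambda\zeta+t(1-\zeta)/\zeta\ge c$. For any $0<t_0\le t$, the left side is at least $2\sqrt{\lambda t_0}-t_0$. The following table therefore proves the claim.
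\[
\begin{array}{c|c|c|c|c}
\text{range of }\vartheta&\lambda&t_0&2\sqrt{\lambda t_0}-t_0&c\\\hline
(0,1/4]&1&1&=1&\le1\\
{[1/4,1/3]}&1&0.7&>0.97&<0.89\\
{[1/3,1/2]}&1&0.4&>0.864&<0.851\\
{[1/2,1]}&2&0.12&>0.85&<0.79
\end{array}
\]
By the claim, the right side of \eqref{rest} is at least $J\big(1-\frac{\vartheta w(D-1+\lambda)}{D(D-1)}\big)$. For $\lambda=1$ this is part 1. For $\lambda=2$ it is non-negative, as $(D-2)(D+1)\le D(D-1)$.
\end{proof}

\begin{lemma}\label{degree}
Consider a piece with peak $q$ and size $w\in[0,q]$, and let $u=(1-e^{-\theta})w$. Then $u\le D-1$ for every possible value of $D$. Moreover, $\E G_{D,u}(p)\le w\Psi(p)$ for all $p\in[0,1]$, where the expectation is over $D$.
\end{lemma}
\begin{proof}
The function $G_{D,u}(p)$ is convex in $u$ and vanishes at $u=0$, so we may assume $w=q$. Suppose first that $D$ is deterministic. Then $u\le\theta q\le D-1$, and Lemma \ref{point} gives $(u-J)^+\le qh_D(J)$ for all $0\le J\le D$. The result follows from Lemma \ref{mean}.

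Now suppose that we are in case (B) and $0<f<\theta$. Then $j\ge1$, because $\theta q\ge\theta$. Also $q-1<j/\theta<jr$, so $q\le jr$ and $u\le q/r\le j$. This is the first claim. Let $\pi=\Pr[X_{j+1}<u]$.

For $D=j+1$ and $J<u$, part 1 of Lemma \ref{point} gives $u-J\le qh_{j+1}(J)+Jf/j\le qh_{j+1}(J)+f$. Hence
\begin{equation}\label{low}
G_{j+1,u}(p)\le q\Psi(p)+f\pi.
\end{equation}

For $D=j+2$ we show that
\begin{equation}\label{slack}
qh_{j+2}(J)\ge(u-J)^++0.07\qquad\text{for all integers }0\le J<u+1.
\end{equation}
If $J<u$, apply part 1 of Lemma \ref{point} with $\vartheta=\theta+1/(5q)$. We have $\vartheta\le1.2\theta<1/2$ and $\vartheta q\le j+1$. Therefore
\[
qh_{j+2}(J)\ge(1-e^{-\vartheta})q-J\ge u-J+e^{-1/2}/5>u-J+0.07.
\]
If $u\le J<u+1$, let $L=j+1-J\ge1$ and $c=(1-e^{-\theta})/\theta$. Since $u=c\theta q\le c(j+1)$, we have $L+1\ge(1-c)(j+1)$. Using $q/(j+2)\ge1/(3\theta)$ we get
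\[
qh_{j+2}(J)\ge\frac q{j+2}\cdot\frac{L(L+1)}{2(j+1)}\ge\frac{1-c}{6\theta}\ge\frac16\Big(\frac12-\frac\theta6\Big)>0.07.
\]
This proves \eqref{slack}. As $\Pr[X_{j+2}<u+1]\ge\pi$, we obtain
\begin{equation}\label{high}
G_{j+2,u}(p)\le q\Psi(p)-0.07\pi.
\end{equation}
Average \eqref{low} and \eqref{high} with weights $\theta-f$ and $1-\theta+f$. The coefficient of $\pi$ is negative, since $\theta<\ln(3/2)$ implies $(\theta-f)f\le\theta^2/4<0.0412<0.07(1-\theta)$.
\end{proof}

\section{Random wiring}\label{sec:random}

In this section the numbers $D_i$ of the pieces $i$ are fixed, and $\sum_iD_i\le km$. Give piece $i$ a set of $D_i$ \emph{plugs}, add dummy plugs to reach a total of $km$, and match the plugs to the $km$ ports uniformly at random. The set $N(i)$ consists of the bins that receive a plug of $i$. This wiring is always feasible.

We consider one scenario, described by \emph{demands} $u_i$ with $0\le u_i\le D_i-1$ and $\sum_iu_i\le m$. Define
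\[
Y(B)=\sum_{i:N(i)\subseteq B}u_i,\qquad F(B)=Y(B)-|B|,\qquad\df=\max_{B\subseteq\bns}F(B).
\]
We call $\df$ the \emph{deficiency}. The function $F$ is supermodular. We let $\tilde u_i\in\{\lfloor u_i\rfloor,\lceil u_i\rceil\}$ be random integers with means $u_i$, independent of each other and of the wiring. Note that $\tilde u_i\le D_i-1$.

\subsection{Small sets of bins}
Let $x_0=(2e^2)^{-2/\eps}$.

\begin{lemma}\label{small}
With probability $1-O(m^{-g})$, every set $B$ with $|B|\le x_0m$ satisfies $Y(B)\le(1+\eps)g|B|$.
\end{lemma}
\begin{proof}
Fix $B$, and let $b=|B|\ge1$ and $x=b/m\le x_0$. Let $\tilde Y$ be the value of $Y(B)$ for the demands $\tilde u_i$. Any $l$ given plugs all land in $B$ with probability at most $x^l$. Expanding the product $x^{-\tilde Y}=\prod_i\big(1+\mathbf 1[N(i)\subseteq B](x^{-\tilde u_i}-1)\big)$ thus gives
\[
\E x^{-\tilde Y}\le\prod_i\big(1+x^{D_i}\E(x^{-\tilde u_i}-1)\big)\le\prod_i(1+xu_i)\le e^b.
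\]
Let $c=\lfloor(1+\eps/2)gb\rfloor$. As $x\le1/2$, every integer $y$ satisfies $(y-c)^+\le x^{c+1-y}$. By the inequalities of Markov and Jensen,
\[
\Pr[Y(B)>(1+\eps)gb]\le\frac2\eps\,\E(Y(B)-c)^+\le\frac2\eps\,\E(\tilde Y-c)^+\le\frac2\eps\,x^{c+1}e^b.
\]
There are at most $(e/x)^b$ sets of size $b$, and $c+1-b\ge g+\lfloor\eps b/2\rfloor$. So the probability that some set of size $b$ fails is at most
\[
\frac2\eps\Big(\frac bm\Big)^ge^{2b}x_0^{\eps b/2-1}=\frac{2}{\eps x_0}\,m^{-g}\,b^g2^{-b}.
\]
The sum of these bounds over $b$ is $O(m^{-g})$.
\end{proof}

\subsection{The independent model}
For large sets we first study a simpler model. A \emph{type} is a pair of integers $\tau=(D,u)$ with $1\le u<D\le D_0$. Fix intensities $\nu_\tau\in[0,1]$, and let $G=\sum_\tau\nu_\tau G_\tau$. The random instance $H_t$ has the bins $[t]$ and, independently for each type $\tau=(D,u)$, a Poisson number of pieces with mean $\nu_\tau t$. Each of these pieces has demand $u$ and chooses $D$ bins independently and uniformly.

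\begin{lemma}\label{poisson}
We have $\E\df(H_m)\le m\cdot\max_p\big(G(p)-\Psi(p)\big)+o(m)$, uniformly over the intensities.
\end{lemma}
\begin{proof}
We may assume that some intensity is positive. For a set $P$ of bins, let $F^*(P)=\max_{B\supseteq P}F(B)$. This function is integral and supermodular, and adding a bin to $P$ lowers it by $0$ or $1$. Thus $F^*(\emptyset)-F^*(P)$ is the rank function of a matroid on the bins.

Let $K_0=\lceil\sqrt m\rceil$. Choose $K\in[K_0]$ uniformly, and let $P$ consist of $K$ independent uniform bins, called \emph{pins}. Let $a_t$ be the expectation of $F^*(P)$ in $H_t$. Then $\E\df(H_m)\le a_m+K_0$ and $a_1\le O(1)$. We bound $a_{t+1}-a_t$.

Let $H^\circ$ be the instance on $[t]$ formed by the pieces of $H_{t+1}$ that avoid bin $t+1$. Its mean number of pieces of type $\tau=(D,u)$ is $\nu_\tau t(t/(t+1))^{D-1}=\nu_\tau(t-D+1)+O(1/t)$. So, up to an expected number of $O(1/t)$ pieces, both instances arise from $H^\circ$ as follows.
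\begin{itemize}
\item For $H_t$, add a Poisson number of pieces of each type, with mean $\nu_\tau(D-1)$. Each has $D$ random bins in $[t]$.
\item For $H_{t+1}$, add bin $t+1$ and a Poisson number of pieces of each type, with mean $\nu_\tau D$. Each has bin $t+1$ and $D-1$ random bins in $[t]$.
\end{itemize}
We can also couple the pins so that each of them differs with probability $1/(t+1)$. One piece or one pin changes $F^*(P)$ by $O(1)$. Hence, with an error of $O(K_0/t)$, we may use this description with a common set $P\subseteq[t]$.

From now on $F^*$ and the matroid refer to $H^\circ$. Call a bin \emph{free} if it is not in the span of $P$, and let $p$ be the fraction of the bins of $[t]$ that are not free. Let $b_1,\ldots,b_L$ be further independent uniform bins. Given $H^\circ$, let $\pi_K$ be the probability that a random bin lies outside the span of $K$ random bins. The bin $b_l$ is free but spanned by $P\cup\{b_1,\ldots,b_{l-1}\}$ with probability $\pi_K-\pi_{K+l-1}$, and the average of this over $K$ is at most $(l-1)/K_0$. So with probability at least $1-L^2/K_0$, the free bins in the sequence are distinct and form an independent set in the contraction by $P$. In that event, adding any subsequence to $P$ lowers $F^*$ by exactly the number of its free members.

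We apply this to the random bins of the added pieces. In the event just described, the pieces added for $H_t$ raise $F^*(P)$ by
\[
\max_I\Big(\sum_{i\in I}u_i+F^*\Big(P\cup\bigcup_{i\in I}N(i)\Big)\Big)-F^*(P)=\sum_i(u_i-s_i)^+,
\]
where $I$ ranges over the sets of added pieces and $s_i$ counts the free bins among the random bins of $i$. Likewise, the additions for $H_{t+1}$ raise it by $\big(\sum_i(u_i-s_i)^+-1\big)^+$, because the new pieces count only if $B$ pays for bin $t+1$. The number of added pieces has a bounded third moment, so the exceptional event contributes $O(1/K_0)$ to the expectations.

Given $p$, the first of these expressions has mean $\sum_\tau\nu_\tau(D-1)G_\tau(p)$. For the second, \eqref{deriv} gives
\[
G'_\tau(p)=D\Pr[X_{D-1}<u]\qquad\text{and}\qquad D\,\E(u-X_{D-1})^+=DG_\tau(p)+(1-p)G'_\tau(p).
\]
Thus the number of added pieces with $s_i<u_i$ is Poisson with mean $G'(p)$. Since the summands are integers, the second expression has mean $\sum_\tau\nu_\tau DG_\tau(p)+(1-p)G'(p)-(1-e^{-G'(p)})$. Subtracting, we get
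\[
a_{t+1}-a_t\le\max_pA(p)+O(1/K_0+K_0/t),\qquad\text{where }A=G+(1-p)G'-1+e^{-G'}.
\]
Now $A'=G''\cdot(1-p-e^{-G'})$, and $G''>0$ on $(0,1)$ by \eqref{deriv}. In particular, $A$ decreases near $p=1$. So $A$ is maximized at $p=0$ or at a point where $e^{-G'}=1-p$. In both cases $A=G-\Psi$ at that point, where for $p=0$ we use $G(0)=G'(0)=0$. Summing over $t<m$ proves the lemma, with an error of $O(\sqrt m\log m)$.
\end{proof}

\subsection{Large sets of bins}
We return to the random wiring, in which every bin has exactly $k$ ports.

\begin{lemma}\label{regular}
For integer demands, the expected deficiency of the random wiring is at most the expected deficiency when every plug chooses a bin independently and uniformly.
\end{lemma}
\begin{proof}
For non-negative integers $k_1,\ldots,k_m$ with sum $km$, consider a uniform assignment of the plugs in which bin $b$ gets $k_b$ plugs. The independent assignment is a mixture of such assignments. It therefore suffices to show that if $k_1\ge k_2+2$, then replacing $(k_1,k_2)$ by $(k_1-1,k_2+1)$ does not increase the expected deficiency.

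Condition on the plugs of bins $3,\ldots,m$, and let $R$ be the set of remaining plugs. For $S\subseteq R$, let $\Phi(S)$ be the maximum, over $B\subseteq\{3,\ldots,m\}$, of $-|B|$ plus the total demand of the pieces all of whose plugs lie in $S$ or in bins of $B$. The function $\Phi$ is integral, non-decreasing, and supermodular. If bins $1$ and $2$ get the sets $R_1$ and $R_2$, then
\[
\df=\max\{\Phi(\emptyset),\ \Phi(R_1)-1,\ \Phi(R_2)-1,\ \Phi(R)-2\}.
\]
If $\Phi(R)\le\Phi(\emptyset)+1$, this equals $\Phi(\emptyset)$ for every partition. Otherwise it equals $\Phi(R)-1$ when $\Phi(R_1)$ or $\Phi(R_2)$ equals $\Phi(R)$, and it equals $\Phi(R)-2$ when neither does. By supermodularity, the sets $S$ with $\Phi(S)=\Phi(R)$ are closed under intersection. They are thus the supersets of one set, of some size $s\ge1$. The larger value has probability $\big(\binom{k_1}s+\binom{k_2}s\big)/\binom{|R|}s$, which the replacement does not increase.
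\end{proof}

\begin{lemma}\label{large}
Let $G=\frac1m\sum_iG_{D_i,u_i}$, and let $\delta>0$ be a constant. If $G(p)\le\Psi(p)+\delta$ for all $p$ and $m$ is sufficiently large, then $\df\le3\delta m$ with probability $1-e^{-\Omega(m)}$.
\end{lemma}
\begin{proof}
The deficiency is a convex function of the demands, so replacing $u_i$ by $\tilde u_i$ does not decrease its mean. By Lemma \ref{regular}, neither does letting the plugs choose their bins independently. Discard the pieces with $\tilde u_i=0$, and let $\nu_\tau m$ be the expected number of pieces with $(D_i,\tilde u_i)=\tau$. Then $\nu_\tau\le1$. Also $\sum_\tau\nu_\tau G_\tau=G$, because $G_{D,u}$ is linear in $u$ between consecutive integers. The number of pieces of each type has variance at most $m$, so making it Poisson changes the mean deficiency by $O(\sqrt m)$. Lemma \ref{poisson} now gives $\E\df\le2\delta m$ for the original demands and wiring.

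Let the weight of a plug be the demand of its piece, or $0$ for a dummy plug. Exchanging the ports of two plugs changes $\df$ by at most the sum of their weights. Reveal the ports of the plugs in non-increasing order of weight. Two outcomes for the current plug can be coupled by one exchange with a later plug. Hence the conditional mean of $\df$ changes by at most twice the current weight. The squared weights sum to at most $D_0^2m$, and the claim follows from Azuma's inequality.
\end{proof}

\section{Converting the random wiring into the output of the algorithm}\label{sec:output}

\begin{theorem}\label{upper}
Fix $\rho>2$, $\gamma>0$, and $\eps>0$. There is an algorithm that, on instances with $km\ge\rho n$ and $d\le m^\gamma$, runs in expected polynomial time and always returns a wiring of cost at most $(1+\eps)(\lfloor\gamma\rfloor+1)\,\bar\alpha(\rho)\cdot\opt$.
\end{theorem}
\begin{proof}
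Suppose first that $m$ exceeds a sufficiently large constant. Structure the input, choose the numbers $D_i$, and draw the random wiring. By Lemma \ref{pieces} and \eqref{budget}, we always have $\sum_iD_i\le km$ in cases (A) and (C). In case (B) the mean of this sum is at most $(1-\Omega(1))km$, and the inequality holds with probability $1-e^{-\Omega(m)}$ by Hoeffding's inequality.

Fix a scenario, let $w_i$ be the size of piece $i$ in it, and let $u_i=(1-e^{-\theta})w_i$. By Lemmas \ref{pieces} and \ref{degree}, these demands satisfy the assumptions of Section \ref{sec:random}, and the function $G$ of Lemma \ref{large} satisfies $\E G(p)\le\Psi(p)$. For each $p$, the value $mG(p)$ is a sum of independent terms in $[0,u_i]$, and $\sum_iu_i^2\le D_0m$. By \eqref{deriv}, both $G$ and $\E G$ are $D_0$-Lipschitz. Let $\delta=\eps x_0/3$. Hoeffding's inequality on a grid of constant size shows that $G\le\Psi+\delta$ on all of $[0,1]$ with probability $1-e^{-\Omega(m)}$.

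Lemma \ref{large} then gives $\df\le\eps x_0m$, so that $Y(B)\le(1+\eps)|B|$ whenever $|B|>x_0m$. Lemma \ref{small} covers the other sets. The failure probability for one scenario is $O(m^{-g})$. Since $d\le m^\gamma$ and $\gamma<g$, all scenarios succeed with probability at least $1/2$. In that event, by \eqref{hall}, the cost in the original units is at most
\[
\frac{g(1+\eps)^2Z}{1-e^{-\theta}}\le g(1+\eps)^4\,\bar\alpha(\rho)\cdot\opt.
\]
We take a rational number between the left side and $1+\eps$ times the left side, and repeat the experiment until it produces a wiring whose cost is at most this number.

If $m$ is bounded by a constant, then so is $d$. Round the original sizes up to multiples of $\eps W/(mn)$, which raises every cost by at most $\eps\opt$. Then choose the sets $N(i)$ item by item with a dynamic program. A state records the number of ports used at each bin and the sum in \eqref{hall} for each pair $(B,\sigma)$. It has a constant number of entries, each with polynomially many values, so the rounded instance is solved optimally in polynomial time. Rescaling $\eps$ completes the proof.
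\end{proof}

\section{Hardness of approximation}\label{sec:hard}

The two terms in part 2 of Theorem \ref{main} come from two obstacles. First, many items that share a bin may be large in the same scenario, which costs almost every item one port. Second, the bins of large items overlap about as much as if they were chosen at random. One family of hypergraphs creates both obstacles.

\subsection{The hypergraph}
We use the following known result. There is $\eps_0>0$ such that it is NP-hard to distinguish $5$-regular graphs that are $3$-colorable from those in which every $3$-coloring leaves an $\eps_0$ fraction of the edges monochromatic \cite{FHKS}.

\begin{lemma}\label{hyper}
For every $\delta\in(0,1)$ and every positive integer $s$, there is an integer $Q$ for which the following two cases are NP-hard to distinguish. The input is a $Q$-uniform hypergraph on $\kappa Q$ vertices, none of them isolated, in which hyperedges may be repeated.
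\begin{itemize}
\item {\sc Yes}: The vertices can be partitioned into $Q$ classes of size $\kappa$ so that every hyperedge has one vertex in each class.
\item {\sc No}: (a) For every $y\ge0$, every set of $y\kappa$ vertices meets at most a $1-e^{-y}+\delta$ fraction of the hyperedges. (b) Every set of at least $\delta\kappa$ vertices has $s$ vertices in a common hyperedge.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(V,E)$ be a graph as above. We choose constants $\ell$, $M$, and $t$ in this order, each sufficiently large. Say that $e\in E^t$ is incident with $v\in V^t$ if this holds in every coordinate. A \emph{label} of $e$ gives, in every coordinate, two different colors from $[3]$ to the endpoints of the edge. So $e$ has $Q=6^t$ labels. A label $\lambda$ projects to a coloring $\pi_{e,v}(\lambda)\in[3]^t$ of $v$, and every coloring has $2^t$ preimages.

Choose $v$ uniformly and an incident $e$ uniformly. By regularity, $e$ is uniform in $E^t$. If the graph is of the second kind, then for any assignment of labels and colorings, the label of $e$ projects to the coloring of $v$ with probability at most $\eta$, where $\eta\to0$ as $t\to\infty$. This is the parallel repetition theorem \cite{Raz}, applied to a game of value at most $1-\eps_0/2$.

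The vertices of the hypergraph are the triples $(j,e,\lambda)$, where $j\in[\ell]$ and $\lambda$ is a label of $e\in E^t$. Thus $\kappa=\ell|E|^t$. There is a hyperedge for every $v\in V^t$, every sequence $e^1,\ldots,e^\ell$ incident with $v$, and every map $x:[3]^t\to[\ell]$. It consists of the vertices $(j,e^j,\lambda)$ with $x(\pi_{e^j,v}(\lambda))=j$. Its size is $3^t2^t=Q$. Constant maps $x$ show that no vertex is isolated. The construction takes polynomial time.

Suppose that $\chi$ is a proper $3$-coloring. For every vertex $(j,e,\lambda)$, there is a unique $t$-tuple $\omega$ of permutations of $[3]$ that turns the label induced on $e$ by $\chi$ into $\lambda$. Let $\omega$ be the class of this vertex. There are $Q$ classes of size $\kappa$. A hyperedge contains a vertex of class $\omega$, namely the one with $j=x(\omega(\chi(v)))$. As it has $Q$ vertices, it has exactly one in each class.

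Now suppose that the graph is of the second kind. Let $I$ be a set of $y\kappa$ vertices, and let $L_j(e)=\{\lambda:(j,e,\lambda)\in I\}$. For a random tuple $(v,e^1,\ldots,e^\ell)$, the variable $X=\sum_j|L_j(e^j)|$ has mean $y\ell$. A \emph{collision} occurs if the projections of $L_j(e^j)$ and $L_{j'}(e^{j'})$ intersect for some $j\ne j'$. Then
\begin{equation}\label{collision}
\Pr[\text{collision and }X\le M]\le\ell^2M^2\eta.
\end{equation}
To see this, fix $j\ne j'$. Label each $e$ by a random member of $L_j(e)$. Color each $v$ by projecting a random member of $L_{j'}(e')$, for a random incident $e'$. Make arbitrary choices for empty lists. The success probability is at most $\eta$, and it is at least $M^{-2}$ times the probability that $X\le M$ and the pair $j,j'$ collides.

For (a) we may assume $y\le\ln(1/\delta)$. If there is no collision, the hyperedge defined by a random $x$ misses $I$ with probability at least $(1-1/\ell)^X$. By \eqref{collision} and the inequalities of Jensen and Markov, the fraction of hyperedges that miss $I$ is at least
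\[
(1-1/\ell)^{y\ell}-y\ell/M-\ell^2M^2\eta\ge e^{-y}-\delta.
\]

For (b), let $y\ge\delta$. If some list $L_j(e)$ has at least $s$ labels, take a hyperedge with $e^j=e$ and $x\equiv j$. Otherwise $X\le\ell s\le M$ always holds. The number of nonempty lists $L_j(e^j)$ is then at most $\ell$ and has mean at least $\delta\ell/s$. So it is at least $s$ with probability at least $\delta/s-s/\ell>\ell^2M^2\eta$. By \eqref{collision}, some tuple has $s$ nonempty lists and no collision. Letting $x$ equal $j$ on the projection of $L_j(e^j)$, for every $j$, gives the required hyperedge.
\end{proof}

\subsection{Blocks of items}
Take a hypergraph as in Lemma \ref{hyper}, and let $m=Q\mu$. For a divisor $q$ of $\mu$, a \emph{$q$-block} has $\mu/q$ items for every vertex, so $\kappa m/q$ items in total, and it has one scenario for every hyperedge. In this scenario, the items of the block that belong to the vertices of the hyperedge have size $q$, and all other items of the instance have size $0$. The total size is $m$.

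\begin{lemma}\label{block}
In the {\sc Yes} case, a $q$-block can be wired at cost $1$ using $\kappa$ ports of every bin. Fix $\alpha>1$, $q$, and $\eps>0$, let $s$ be sufficiently large, and then let $\delta$ be sufficiently small. In the {\sc No} case, every wiring of cost at most $\alpha$ gives the items of a $q$-block an average degree of at least
\[
D_\alpha(q)-\eps,\qquad\text{where }D_\alpha(q)=\max\Big\{1+\Big\lceil\frac q\alpha\Big\rceil,\ q\ln\frac\alpha{\alpha-1}\Big\}.
\]
\end{lemma}
\begin{proof}
In the {\sc Yes} case, reserve $\mu$ bins for each class. Wire the $\mu/q$ items of a vertex to disjoint sets of $q$ bins of its class. Every bin uses $\kappa$ ports, and in each scenario of the block it serves exactly one item of positive size.

In the {\sc No} case, let $c=\lceil q/\alpha\rceil$, and call an item of the block \emph{thin} if its degree is at most $c$. Suppose that $s$ thin items share a bin and have positive size in one scenario. They reach at most $s(c-1)+1$ bins, so $sq\le\alpha(s(c-1)+1)$. As $q>\alpha(c-1)$, this is impossible for large $s$. So a bin is wired to fewer than $s$ thin items of any one vertex. By (b), it is wired to thin items of fewer than $\delta\kappa$ vertices. Every item has a bin, so there are at most $s\delta\kappa m$ thin items. They form at most an $sq\delta$ fraction of the block, which gives the first bound.

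For the second bound, let $y_b\kappa$ be the number of vertices that have an item of the block wired to bin $b$, and let $y$ be the average of the numbers $y_b$. The average degree in the block is at least $qy$. In each scenario of the block, at least $m/\alpha$ bins are wired to an item of positive size. Averaging over these scenarios and using (a) and concavity, we get $1/\alpha\le1-e^{-y}+\delta$. Thus $y\ge-\ln(1-1/\alpha+\delta)$, which gives the second bound for small $\delta$.
\end{proof}

\begin{theorem}\label{lower}
Fix $\gamma>0$, $\rho\ge1$, and $\alpha>1$, and suppose that one of the following holds.
\begin{enumerate}
\item $\rho\le2$.
\item $\rho>2$ and $\alpha<1/(1-e^{-\theta_\rho})$.
\item $2<\rho<3$ and $\alpha<\lceil1/\theta_\rho\rceil$.
\end{enumerate}
Then it is NP-hard to distinguish $\opt=1$ from $\opt>\alpha$ on instances with $km\ge\rho n$ and $d\le m^\gamma$. If $\rho$ is rational, this holds with $km=\rho n$.
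\end{theorem}
\begin{proof}
An irrational $\rho$ can be increased slightly without violating the hypothesis, so let $\rho$ be rational. Let $q>\rho$ be an integer to be chosen below, and let $f=(\rho-1)/(q-1)$. Take a constant number of $1$-blocks and $q$-blocks over the same $m=Q\mu$ bins, so that an $f$ fraction of all items belong to $q$-blocks. Let $k$ be $\kappa$ times the number of blocks. Then $km/n=1-f+fq=\rho$. The number of scenarios does not depend on $\mu$, so a polynomially large multiple $\mu$ of $q$ ensures $d\le m^\gamma$.

In the {\sc Yes} case, $\opt=1$. In the {\sc No} case, $D_\alpha(1)\ge2$, so a wiring of cost at most $\alpha$ has average degree at least $2+f(D_\alpha(q)-2)-\eps$. For small $\eps$ this exceeds $\rho$, which is impossible, provided that
\begin{equation}\label{excess}
(\rho-1)\,\frac{D_\alpha(q)-2}{q-1}>\rho-2.
\end{equation}
In case 1, take $q>\max\{2,\alpha\}$. Then $D_\alpha(q)\ge3$ and \eqref{excess} holds. In case 2 we have $\ln\frac\alpha{\alpha-1}>\theta_\rho$, so \eqref{excess} holds for all large $q$. In case 3, take $q=\lceil1/\theta_\rho\rceil\ge3$. Then $D_\alpha(q)\ge3$ and $1/(q-1)>\theta_\rho$, so \eqref{excess} holds again.
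\end{proof}

\subsection{Arbitrarily many scenarios}
Finally, we adapt the Ramsey argument of \cite{CK} to show that the bound on $d$ cannot be dropped. Feige and Kilian \cite{FK} proved that for every $\eta>0$ it is NP-hard, under randomized reductions, to distinguish $n$-vertex graphs with chromatic number at most $n^\eta$ from those with no independent set of more than $n^\eta$ vertices.

\begin{theorem}\label{many}
Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\rho\ge1$. If $d$ is unrestricted, no constant approximation ratio is achievable on the instances with $km\ge\rho n$.
\end{theorem}
\begin{proof}
We may assume $\rho\ge2$. Fix an integer $s$, then a small $\eta$, and let $n$ be large. The items are the vertices of the graph, $m=2\lceil n^\eta\rceil$, and $k=\lceil\rho n/m\rceil$. Every clique of at most $s$ vertices gives a scenario in which its vertices have size $1$ and the others have size $0$.

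In the first case, the color classes can be cut into at most $n^\eta+n/k\le m$ sets of at most $k$ vertices. Giving each set its own bin shows that $\opt\le1$. In the second case, since $km\le2\rho n$, any wiring gives degree at most $4\rho$ to at least half of the items. Among these, at least $n/(2(m+1)^{4\rho})\ge\sqrt n$ have the same set of bins. Since $\sqrt n\ge(n^\eta+s)^s$, Ramsey's theorem gives a clique of $s$ such items. Hence $\opt\ge s/(4\rho)$, and $s$ was arbitrary.
\end{proof}

Since the cost of a wiring is computable in polynomial time, an algorithm with ratio $\alpha$ distinguishes the two cases of Theorem \ref{lower}. That theorem thus gives all lower bounds of Theorem \ref{main}; at $\rho=3$ only its second case is needed, as $1/(1-e^{-1/2})>2$. Theorem \ref{upper} gives the upper bounds, and Theorem \ref{main} follows.

\begin{thebibliography}{99}

\bibitem{ASS}
M.~Aizenman, R.~Sims, and S.~L. Starr.
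Extended variational principle for the Sherrington--Kirkpatrick spin-glass model.
\emph{Physical Review B}, 68:214403, 2003.

\bibitem{CK}
C.~Chekuri and S.~Khanna.
On multidimensional packing problems.
\emph{SIAM Journal on Computing}, 33(4), 2004.

\bibitem{CMZZ}
X.~Chen, T.~Ma, J.~Zhang, and Y.~Zhou.
Optimal design of process flexibility for general production systems.
\emph{Operations Research}, 67(2), 2019.

\bibitem{CTZ}
M.~C. Chou, C.-P. Teo, and H.~Zheng.
Process flexibility revisited: The graph expander and its applications.
\emph{Operations Research}, 59(5), 2011.

\bibitem{CGMV}
F.~Chung, R.~Graham, J.~Mao, and G.~Varghese.
Parallelism versus memory allocation in pipelined router forwarding engines.
\emph{Theory of Computing Systems}, 39(6), 2006.

\bibitem{CEGHR}
A.~Coja-Oghlan, A.~A. Erg\"ur, P.~Gao, S.~Hetterich, and M.~Rolvien.
The rank of sparse random matrices.
In \emph{Proc. SODA}, 2020.

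\bibitem{ELvS}
L.~Epstein, A.~Levin, and R.~van Stee.
Approximation schemes for packing splittable items with cardinality constraints.
\emph{Algorithmica}, 62, 2012.

\bibitem{EvS}
L.~Epstein and R.~van Stee.
Improved results for a memory allocation problem.
\emph{Theory of Computing Systems}, 48(1), 2011.

\bibitem{Fei}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4), 1998.

\bibitem{FHKS}
U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan.
Approximating the domatic number.
\emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{FK}
U.~Feige and J.~Kilian.
Zero knowledge and the chromatic number.
\emph{Journal of Computer and System Sciences}, 57(2), 1998.

\bibitem{JLM}
K.~Jansen, A.~Lassota, and M.~Maack.
Approximation algorithms for scheduling with class constraints.
In \emph{Proc. SPAA}, 2020. arXiv:1909.11970.

\bibitem{JL}
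G.~Jaykrishnan and A.~Levin.
EPTAS for the dual of splittable bin packing with cardinality constraint.
\emph{Theoretical Computer Science}, 979:114202, 2023. arXiv:2204.04685.

\bibitem{JG}
W.~C. Jordan and S.~C. Graves.
Principles on the benefits of manufacturing process flexibility.
\emph{Management Science}, 41(4), 1995.

\bibitem{LLM}
M.~Leconte, M.~Lelarge, and L.~Massouli\'e.
Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing.
In \emph{Proc. SODA}, 2013.

\bibitem{Lel}
M.~Lelarge.
A new approach to the orientation of random hypergraphs.
In \emph{Proc. SODA}, 2012.

\bibitem{Luby}
M.~Luby.
LT codes.
In \emph{Proc. FOCS}, 2002.

\bibitem{PR}
R.~Pagh and F.~F. Rodler.
Cuckoo hashing.
\emph{Journal of Algorithms}, 51(2), 2004.

\bibitem{Raz}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem{San}
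S.~Sandeep.
Almost optimal inapproximability of multidimensional packing problems.
In \emph{Proc. FOCS}, 2021.

\bibitem{SEK}
P.~Sanders, S.~Egner, and J.~Korst.
Fast concurrent access to parallel disks.
\emph{Algorithmica}, 35(1), 2003.

\end{thebibliography}

\end{document}
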